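# How Many Quantiles Does a Doubly Protected Estimator Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses are missing at random, the usual doubly protected estimators of their distribution are signed measures. They may cross a given level several times, and the estimated quantile is defined as the first crossing. We find the limit law of the number of crossings, with the propensity score and the regression fitted on the same sample. If the propensity model is correct, the crossing is unique with probability tending to one. If only the regression model is correct, multiple crossings can persist. Where the weights overrepresent the individuals at the quantile, the crossings are governed by an explicit modified geometric law and spread over a distance of order $1/n$. The semiparametric estimator of Molina, Sued, Valdora and Yohai has further crossings at the scale $1/n^2$, whose law we also obtain. Finding its first crossing is at least as hard as 3SUM in the worst case, but we give an exact algorithm that takes nearly linear time with probability tending to one.

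## 1 Introduction

A doubly protected estimator is consistent when either a model for the propensity score or a model for the outcome is correct. The standard construction adds a regression term to an inverse probability weighted (IPW) estimator [12]. Zhang et al. [17] applied it to the distribution function $F_0$ of the response, with a parametric outcome model. Molina, Sued, Valdora and Yohai [10] left the error distribution unspecified and fitted the regression robustly, building on the convolution estimator of Sued and Yohai [14].

As [10] points out, the resulting function $\widehat F$ is not a distribution function. Its $p$-quantile is taken to be

$$T_p(\widehat F)=\inf\{y:\widehat F(y)\ge p\},$$

and is shown there to be consistent. This definition selects one of the points where $\widehat F$ crosses $p$. We ask how many such points there are, how far apart they lie, and what it costs to find the first.

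Earlier work avoids or repairs the lack of monotonicity. Díaz [6] uses a substitution estimator. Chernozhukov, Fernández-Val and Galichon [5] study monotone rearrangement, which Hsu, Huber and Yen [8] apply to doubly protected estimators. Westling, van der Laan and Carone [15] study isotonic projection. Wu, Li and Shepherd [16] consider both inverting the estimated distribution and solving the estimating equation directly. The results of [5, 15] show that, under suitable conditions, monotone corrections are negligible to first order. They do not say whether a correction changes a given quantile, or give the exact size of the change.

The closest result in spirit is that of Reeds [11], who found a Poisson limit for the number of false maxima of the Cauchy likelihood. We know of no corresponding result for doubly protected estimators.

We show that the answer depends only on the law of the limiting weight $W$ among individuals whose response equals the quantile $q$. There are three regimes, according to whether $\kappa=\mathbb E(W\mid Y=q)$ is below, equal to or above one. In particular, with normalized weights, the crossing is asymptotically unique at every level exactly when the IPW estimator is consistent on its own.

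The main difficulty is that $\widehat F$ fluctuates by $n^{-1/2}$, while the number of crossings is decided at the scales $n^{-1}$ and $n^{-2}$. At those scales the fitted parameters cannot be replaced by their limits. We perturb the responses slightly, so that the law of the sample and the fits hardly change, while the atoms near the crossing are reshuffled. That independent displacements produce Poisson processes is an idea of Dobrushin (see [13]). We use it together with the martingale approach to Poisson convergence [4] and classical ruin theory [2].

Section 2 defines the estimators and Section 3 states the limit laws. Section 4 deals with computation, and Section 5 evaluates the formulas in a simple case. All proofs are in the Appendix.

## 2 Doubly protected estimators and their roots

### 2.1 The estimators

Let $(X_i,A_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,A,Y)$, with $X\in\mathbb R^d$. The response is observed when $A=1$, and $A$ and $Y$ are independent given $X$. Write

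$$\pi(X)=\mathbb P(A=1\mid X),\qquad \eta=\mathbb P(A=1)\in(0,1),\qquad m=\sum_iA_i .$$

Let $\widehat\pi$ be a fitted linear logistic model and $\widehat g(x)=\widehat\alpha+\widehat\beta^{t}x$ a fitted regression. Put

$$\widehat W_i=\frac{A_i}{\widehat\phi\,\widehat\pi(X_i)},$$

where either $\widehat\phi=1$ or $\widehat\phi=n^{-1}\sum_iA_i/\widehat\pi(X_i)$. In the second case we call the weights *normalized*. The estimator is $\widehat F=\widehat F_1+\widehat S$, where

$$\widehat F_1(y)=\frac1n\sum_i\widehat W_i\,\mathrm I\{Y_i\le y\},\qquad 
\widehat S(y)=\frac1n\sum_i(1-\widehat W_i)\,\widehat G\{y-\widehat g(X_i)\}.$$

We consider both choices of $\widehat G$ that appear in [10].

- **DP-G.** Here $\widehat G=\Phi(\cdot/\widehat s)$, with $\Phi$ the standard normal distribution function and $\widehat s$ a residual scale.
- **DP-S.** Here $\widehat G$ is the empirical distribution of the $m$ residuals, so that

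$$\widehat S(y)=\frac1{nm}\sum_{i,j}A_j(1-\widehat W_i)\,\mathrm I\{V_{ij}\le y\},\qquad V_{ij}=Y_j+\widehat\beta^{t}(X_i-X_j).\tag{1}$$

Throughout, $V_{ij}$ is considered only when $A_j=1$. The main proposal of [10] is DP-S with normalized weights and an MM regression fit.

### 2.2 Roots

Fix $p\in(0,1)$. A *root* is a discontinuity point of $y\mapsto \mathrm I\{\widehat F(y)\ge p\}$. Let $N_n$ be the number of roots and $D_n$ the distance from the first to the last.

The first root is $T_p(\widehat F)$. Bisection may return another root, and the quantile obtained by rearrangement lies between the first and the last. Multiple roots also break a basic symmetry. With an equivariant regression fit and $p=1/2$, if $N_n>1$ then the estimated median of $-Y$ is not minus the estimated median of $Y$.

## 3 The number of roots

Let $\pi_\infty$, $g_\infty$, $\beta_\infty$, $s_\infty$ and $\phi$ denote the limits of the fitted quantities. For DP-G put $G=\Phi(\cdot/s_\infty)$. For DP-S let $G$ be the distribution function of $Y-g_\infty(X)$ given $A=1$. We make the following assumptions.

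- **A1.** The support of $X$ is bounded and $\pi_\infty(X)$ has a continuous distribution. For $\beta$ near $\beta_\infty$, the variables $\beta^tX$ have uniformly bounded densities.
- **A2.** Given $X=x$, the response has a positive density $f(y\mid x)$. Its square root is absolutely continuous in $y$, and $\sup_x\int\{\partial_y\sqrt{f(y\mid x)}\}^2dy<\infty$.
- **A3.** The logistic coefficients depend only on the $(X_i,A_i)$ and converge in probability to constants. The regression coefficients, and for DP-G the scale, are components of an estimator $\widehat\theta$ that converges in probability to $\theta_\infty$, with $s_\infty>0$. With probability tending to one, $\sum_iA_i\Psi(X_i,Y_i,\widehat\theta)=0$. For $\theta$ near $\theta_\infty$, the derivative of $\Psi$ in $(y,\theta)$ is Lipschitz in $(y,\theta)$, uniformly in $x$. At $\theta_\infty$ this derivative is square integrable and $\mathbb E(A\,\partial_\theta\Psi)$ is nonsingular.
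- **A4.** Either $\pi_\infty=\pi$, or $\mathbb P(Y\le y\mid X)=G\{y-g_\infty(X)\}$ for all $y$.

A1 holds if $X$ has a bounded density with bounded support and both limiting slope vectors are nonzero. A2 allows normal, Student and Cauchy errors. The equations in A3 include those of least squares and of MM-estimators with bisquare functions. For the latter, $\theta$ also contains the initial S-estimator and its scale. A4 says that one of the two models is correct.

Let $f_0$ be the density of $Y$, let $q=T_p(F_0)$, and put $W=A/\{\phi\,\pi_\infty(X)\}$. Let $W_q$ have the law of $W$ given $Y=q$, that is,

$$\mathbb E\psi(W_q)=\mathbb E\{\psi(W)f(q\mid X)\}/f_0(q).$$

The limit of $\widehat F_1$ has density $f_1(y)=\mathbb E\{Wf(y\mid X)\}$, and

$$\kappa=\mathbb EW_q=f_1(q)/f_0(q).$$

A correct propensity model gives $\kappa=1$.

When $\kappa>1$, define $\lambda>0$ and $r$ by

$$\mathbb E(1-e^{-\lambda W_q})=(\kappa-1)\lambda,\qquad r=\frac{\mathbb E(W_qe^{-\lambda W_q})}{\kappa-1}.\tag{2}$$

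By strict concavity, $\lambda$ exists and is unique, and $0<r<1$. Let $K$ be a nonnegative integer variable with

$$\mathbb P(K\ge k)=(\kappa-1)(1-r)\,r^{k-1},\qquad k\ge1.\tag{3}$$

Its mean is $\kappa-1$.

**Theorem 1.** *Assume A1–A4 and consider DP-G. If $\kappa\le1$, then $\mathbb P(N_n=1)\to1$. If $\kappa>1$, then $N_n$ converges in law to $2K+1$.*

For DP-S, the small atoms in (1) produce additional roots. Suppose $\kappa\ne1$, and consider a random walk with steps distributed as $1-W_q$. Start it far from zero, on the side from which it drifts towards zero. As the starting point recedes, its number of sign changes converges in law to a variable $M$, with

$$\mathbb EM=\mathbb E|1-W_q|\,/\,|1-\kappa|.\tag{4}$$

This is part of Lemma 1 below. Let $M_1,M_2,\dots$ be independent copies of $M$, independent of $K$.

**Theorem 2.** *Assume A1–A4 and consider DP-S.*

1. *If $\kappa=1$, then $\mathbb P(N_n=1)\to1$.*
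2. *If $\kappa>1$, then $N_n$ converges in law to $1+K+M_1+\dots+M_K$.*
3. *If $\kappa<1$, then $N_n$ converges in law to the mixture of $1$ and $M$ with probabilities $\kappa$ and $1-\kappa$.*

*In cases 2 and 3 the limit law has mean $1+2\,\mathbb E(W_q-1)_+$.*

Thus, for both estimators, when $\kappa>1$,

$$\mathbb P(N_n>1)\longrightarrow \kappa-1-\mathbb E(W_qe^{-\lambda W_q})>0 .$$

With normalized weights, $\mathbb EW=1$ and $\mathbb P(W=0)>0$, so $\mathbb P(W_q>1)>0$. The root of DP-S is then asymptotically unique if and only if $\kappa=1$.

The next result gives the distance between the roots.

**Theorem 3.** *Assume A1–A4.*

1. *If $\kappa>1$, then for both estimators $nf_0(q)D_n$ converges in law to a variable $D$ with $\mathbb P(D>0)=\mathbb P(K\ge1)$ and $\mathbb ED=2/\lambda$.*
2. *If $\kappa<1$, then for DP-S the variable $n^2D_n$ converges in law, and the limit is positive with probability $(1-\kappa)\mathbb P(M>1)$.*

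The choice of root therefore has no effect on first-order asymptotics. Letting the level vary, we see that multiple roots occur exactly when the regression term is needed for consistency.

**Corollary 1.** *Assume A1–A4 and use normalized weights. For either estimator, $\mathbb P(N_n=1)\to1$ at every $p\in(0,1)$ if and only if $\widehat F_1$ is consistent for $F_0$. For DP-G, the mean of the limit law of $N_n$, integrated over $p\in(0,1)$, equals $1+\int|f_1-f_0|$.*

## 4 Computing the first root

The estimator in [14] has only positive atoms, so its quantiles can be computed in nearly linear time by the selection method of Johnson and Mizoguchi [9]. The negative atoms of DP-S change the problem.

We treat the indicators, weights, fitted values and observed responses as the input, and count arithmetic operations and comparisons. The problem 3SUM asks whether three sets of $N$ integers contain elements $a$, $b$, $c$, respectively, with $a+b=c$ [7]. No nearly linear algorithm for it is known.

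**Theorem 4.** *Consider DP-S.*

1. *An instance of 3SUM of size $N$ reduces, in $O(N)$ operations, to computing $T_{1/2}(\widehat F)$ for an input with $n=8N+2$ and $\widehat W_i=2A_i$.*
2. *There is an algorithm that returns $T_p(\widehat F)$ exactly on every input and that, under A1–A4, uses $O(n\log^4n)$ operations with probability tending to one.*

To describe the algorithm, write $\widehat F=F^+-F^-$, separating the positive and negative atoms. Start at $y=-\infty$ and repeat the following round.

1. Move to $y'=\min\{z:F^+(z)\ge p+F^-(y)\}$.
2. Evaluate $\widehat F$ at $y'$ and at the next $\lceil n\log^2n\rceil$ atoms, in increasing order. Return the first of these points at which $\widehat F\ge p$. If there is none, let $y$ be the last point examined.

## 5 Example: nearly constant weights

Suppose the linear regression model is correct, and individuals with central values of $g_\infty(X)$ respond more often than those at either extreme. A linear logistic model cannot follow this pattern, and the fitted propensity may be almost constant. Then $\kappa$ is close to $\mathbb P(A=1\mid Y=q)/\eta$, and $W_q$ is close to a variable with a single nonzero value.

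For such a variable, (2) reduces to $re^{-r}=xe^{-x}$, with $x=\kappa/(\kappa-1)$ and $r<1$. Formula (3) gives the following values.

| $\kappa$ | $r$ | $\mathbb P(K\ge1)$ | $\mathbb P(K\ge2)$ |
|---|---|---|---|
| 1.25 | 0.035 | 0.24 | 0.01 |
| 1.5 | 0.179 | 0.41 | 0.07 |
| 2 | 0.406 | 0.59 | 0.24 |

For instance, if the response rate is 75% at the median and 50% overall, about four large samples in ten have more than one doubly protected median.

## 6 Appendix

We write $\ell=\log n$, and "whp" means with probability tending to one. The positive constants $c$ and $C$ may change from line to line. The proofs of Theorems 1–3 use four lemmas. The first describes the limiting paths.

Let $Z(t)=vt+\sum_{0<t_i\le t}a_i$, where the points $(t_i,a_i)$ form a Poisson process with intensity $dt\,\Lambda(da)$. We assume that:

- $\Lambda$ is finite, has bounded support, and is not concentrated on a lattice;
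- $\mu=v+\int a\,\Lambda(da)>0$;
- either $v=0$ or all jumps are positive.

Roots of a path refer to the level zero. The *pattern* of a path consists of its number of roots at jumps, its number of roots between jumps, and the distance from its first root to its last. A *tie* is a jump that starts or ends at zero.

**Lemma 1.** *As $x\to-\infty$, the probability that $x+Z$ has a tie tends to zero, and its pattern converges in law. The limit has the following properties.*

1. *The mean number of roots is $\{|v|+\int|a|\,\Lambda(da)\}/\mu$.*
2. *If $v>0$, there is one root, and it lies between jumps with probability $v/\mu$.*
3. *If $v<0$, there are $K$ roots between jumps and $K+1$ at jumps, where $\mathbb P(K\ge k)=(|v|/\mu)(1-r)r^{k-1}$ for $k\ge1$. Here $\lambda>0$ and $r$ are given by*
$$\int(1-e^{-\lambda a})\Lambda(da)=|v|\lambda,\qquad r=|v|^{-1}\int ae^{-\lambda a}\Lambda(da).$$
*The distance from the first root to the last has mean $2/(\lambda\mu)$.*

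**Proof.** Let $O_x$ be the value of $x+Z$ when it first becomes nonnegative. We use two forms of the renewal theorem.

If $v\le0$, then $O_x$ is the overshoot of a nonlattice random walk with finite positive mean. It converges in law to an absolutely continuous variable $O$ [1, Chapter VIII]. Couple these variables so that $O_x\to O$ almost surely, and continue all paths with the same independent copy of $Z$. Almost surely, $O+Z$ starts above zero, has no tie and tends to infinity. Hence the patterns converge and ties disappear.

If $v>0$, then $Z$ is increasing and ties have probability zero. The law of $O_x$ converges to $\{v\delta_0+\Lambda(u,\infty)\,du\}/\mu$ [3]. The path spends time at most $\varepsilon/v$ in any interval of length $\varepsilon$, so $\mathbb P(0<O_x\le\varepsilon)\le\Lambda(\mathbb R)\varepsilon/v$. Therefore $\mathbb P(O_x=0)\to v/\mu$, which proves part 2.

Let $N(z)$ and $D(z)$ be the number and the spread of the roots of $Z-z$, for $z>0$. The spread is at most the last time at which the path, restarted at its first passage, is below its restarting value. This time, and the number of jumps up to it, have finite moments of all orders by Chernoff's bound. So $N(z)$ and $D(z)$ are bounded in $L^2$. Their limiting means can therefore be computed from the almost sure limits of their averages over $z\in[0,u]$, as $u\to\infty$.

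The integral $\int_0^uN(z)\,dz$ is the total variation of the path inside $[0,u]$. By the law of large numbers it is asymptotic to $(u/\mu)\{|v|+\int|a|\,\Lambda(da)\}$. This proves part 1.

Now let $v<0$. Upward crossings occur at jumps and downward crossings between jumps, and they alternate. Part 1 gives $\mathbb EK=|v|/\mu$. At a downward crossing the path restarts from zero. Hence $\mathbb P(K\ge k+1\mid K\ge k)$, for $k\ge1$, is the probability that $Z$ returns to zero.

Change the measure by the martingale $e^{-\lambda Z(t)}$. It equals one at the return time, so the return probability is unchanged. The new process has the same drift, jump measure $e^{-\lambda a}\Lambda(da)$, and negative mean. It returns to zero exactly when it ever jumps above zero. This is ruin with zero initial capital, whose probability is the mean claim amount per unit time divided by the premium rate [2, Chapter IV]. That ratio is $r$. Together with the value of $\mathbb EK$, this gives the law of $K$.

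Finally, by Fubini's theorem,

$$\int_0^uD(z)\,dz=\int_0^\infty\Big|[0,u]\cap\Big(\inf_{s\ge t}Z(s),\ \sup_{s\le t}Z(s)\Big]\Big|\,dt .$$

There are no downward jumps, so optional stopping shows that $-\inf_sZ(s)$ is exponential with mean $1/\lambda$. The process $Z(t)-\inf_{s\ge t}Z(s)$ is stationary and ergodic with this law. The process $\sup_{s\le t}Z(s)-Z(t)$ eventually agrees with the stationary process obtained by extending $Z$ to negative times, which has the same marginal law by time reversal. Both are $o(t)$. The integral is thus asymptotic to $(u/\mu)(2/\lambda)$. $\square$

The second lemma produces such paths from nonrandom configurations. From now on $H=\ell^4$, and $E_1,E_2,\dots$ are independent standard exponential variables.

**Lemma 2.** *Let $v$ and $\Lambda$ be as above. For each $n$, let $(s_i,a_i)$ be finitely many nonrandom points of $[-2H^2,2H^2]\times[-C,C]$. Suppose that, for every Lipschitz $\psi$,*

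$$H^{-3/4}\sum_{s_i\in I}\psi(a_i)\to\int\psi\,d\Lambda$$

*uniformly over half-open intervals $I\subset[-2H^2,2H^2]$ of length $H^{3/4}$. Put $t_i=s_i+H(E_i-1)$ and*

$$Z_n(t)=z_n(t)+\sum_ia_i\,\mathrm I\{t_i\le t\},\qquad |t|\le H^2 .$$

*Here $z_n$ is nonrandom and continuous, with $z_n(t)-z_n(s)=v(t-s)+o(1+|t-s|)$ uniformly. Suppose also that $Z_n(0)=o_p(H^2)$. Fix $B>0$ and let $\tau$ be the first time at which $Z_n\ge-B$. Then:*

1. *$\tau=o_p(H^2)$, and whp $-B\le Z_n(\tau)\le-B+C$.*
2. *Given the history up to $\tau$, the law of the points $(t_i-\tau,a_i)$ with $t_i>\tau$ converges in probability to that of the Poisson process with intensity $dt\,\Lambda(da)$.*
3. *$Z_n(\tau+t)\ge ct-O_p(1)$, uniformly for $0\le t\le H^2-\tau$.*

**Proof.** There are $O(H^2)$ points, and the largest displacement is $O_p(H\log H)$. Hence $Z_n(t)=\mu t+o_p(H^2)$ uniformly. Since the jumps are bounded, part 1 follows.

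Point $i$ has hazard $1/H$ from time $s_i-H$ until it occurs. The stochastic intensity of the marked points is therefore

$$\Lambda_n(t)=H^{-1}\sum_i\mathrm I\{s_i-H\le t\le t_i\}\,\delta_{a_i}.$$

Divide $[-H^2,H^2]$ into intervals $[u,u']$ of length at most $H^{3/4}$. On each of them, the indicator lies between

$$\mathrm I\{s_i-H\le u,\ t_i\ge u'\}\quad\text{and}\quad\mathrm I\{s_i-H\le u',\ t_i\ge u\}.$$

For Lipschitz $\psi\ge0$, the two resulting bounds on $\int\psi\,d\Lambda_n(t)$ are sums of independent terms. By Riemann summation, their means tend uniformly to $\int_0^\infty e^{-x}dx\int\psi\,d\Lambda$. By Bernstein's inequality, a fixed deviation has probability at most $2e^{-cH}$. A union bound shows that $\Lambda_n(t)\to\Lambda$ weakly, uniformly in $t$, in probability.

For bounded $u(s,a)$, the process

$$\exp\Big\{-\sum_{\tau<t_i\le\tau+t}u(t_i-\tau,a_i)+\int_0^t\!\!\int(1-e^{-u(s,a)})\,\Lambda_n(\tau+s,da)\,ds\Big\}$$

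is a positive martingale starting at one.

First take $u\ge0$ Lipschitz with compact support, and stop when the total intensity exceeds $\Lambda(\mathbb R)+1$. The martingale is then bounded, and the double integral converges in probability to a constant. So the conditional Laplace functional converges to the Poisson one. This proves part 2.

Next take $u=\vartheta a$, with $\vartheta>0$ so small that $v+\vartheta^{-1}\int(1-e^{-\vartheta a})\Lambda(da)>0$. The supremum of the martingale is $O_p(1)$. Taking logarithms gives part 3. $\square$

We will combine these two lemmas as follows. Let $\zeta_n$ be determined by the history up to $\tau$, with $|\zeta_n|\le C_0$, and take $B>C+C_0+1$. Consider the path

$$\widetilde Z_n(t)=\zeta_n+Z_n(\tau)+vt+\sum_ia_i\,\mathrm I\{\tau<t_i\le\tau+t\},\qquad0\le t\le T.\tag{5}$$

It differs from $\zeta_n+Z_n(\tau+t)$ by $o(1)$. For large $T$, with probability close to one, $Z_n<-C_0-1$ before $\tau$ and $Z_n>C_0+1$ after $\tau+T$.

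Along subsequences, the starting point and the jumps of (5) converge in law to those of $x+Z$, where $x$ is independent of $Z$ and $|x+B|\le C+C_0$. The pattern is continuous at paths without ties. Letting $n$, then $T$, then $B$ tend to infinity, we obtain:

**(P)** *The pattern of (5) converges in law to the limit in Lemma 1. With probability arbitrarily close to one, its jump times are separated from each other, and the two ends of each jump are separated from zero, by a constant independent of $n$.*

We now return to the sample. By changing the unit of $Y$, assume $f_0(q)=1$. By A2, $f(y\mid x)$ is bounded and Hölder continuous of order $1/2$ in $y$, uniformly in $x$. Also, $W$ is bounded and $\max_i|\widehat W_i-W_i|\to0$ in probability. Define

$$\Lambda_y(\psi)=\mathbb E\{A\psi(W)f(y\mid X)\},\qquad \Lambda'_y(\psi)=\eta\,\mathbb E\big[\psi(1-W)\,G'\{y-g_\infty(X)\}\big].$$

**Lemma 3.** *Assume A1–A3. The statements about $V_{ij}$ refer to DP-S.*

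1. *Whp, no interval of length $1/n$ contains more than $\ell$ of the values $\widehat\beta^tX_i$.*
2. *For Lipschitz $\psi$, in probability and uniformly in $|y-q|\le1$,*
$$\ell^{-3}\sum_iA_i\psi(\widehat W_i)\,\mathrm I\{y<Y_i\le y+\ell^3/n\}-\Lambda_y(\psi)\to0,$$
$$\ell^{-3}\sum_{i,j}A_j\psi(1-\widehat W_i)\,\mathrm I\{y<V_{ij}\le y+\ell^3/n^2\}-\Lambda'_y(\psi)\to0.$$
3. *There is a constant $k$ such that whp the following holds for all intervals $I,I'\subset[q-1,q+1]$ of length $\delta=n^{-19/10}$, equal or not. At most $k$ indices $j$ have $V_{ij}\in I$ and $V_{i'j}\in I'$ for some $i\ne i'$, and no $j$ has more than $k$ of its $V_{ij}$ in $I$.*

**Proof.** Put $\beta$, in a neighborhood of $\beta_\infty$, and the endpoints of the intervals on grids of mesh $n^{-3}$. These grids have polynomially many points. Replacing $\widehat\beta$ by its nearest grid point moves each $V_{ij}$ and each $\widehat\beta^tX_i$ by $O(n^{-3})$. It suffices to prove the bounds simultaneously on the grids, for slightly enlarged or reduced intervals.

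An interval of length $2/n$ contains more than $\ell$ of the $\beta^tX_i$ with probability at most $(C/\ell)^{\ell}$. A union bound proves part 1.

For part 2 we may take $\psi\ge0$ and replace $\widehat W_i$ by $W_i$. Condition on all the $(X_i,A_i)$, and suppose the grid version of part 1 holds. For fixed $\beta$, the double sum is a sum over $j$ of independent terms bounded by $C\ell$, with total variance at most $C\ell^4$. A deviation of $\varepsilon\ell^3$ has probability at most $2\exp(-c\varepsilon^2\ell^2)$, which allows a union bound. Up to an error $O(|\beta-\beta_\infty|^{1/2})+o(1)$, the conditional mean divided by $\ell^3$ is

$$n^{-2}\sum_{i,j}A_j\psi(1-W_i)\,f\{y-\beta_\infty^t(X_i-X_j)\mid X_j\}.$$

This bounded V-statistic converges to $\Lambda'_y(\psi)$, uniformly in $y$ by equicontinuity. The single sum is treated in the same way, with bounded terms.

For part 3, an interval of length $5\delta$ contains $k_1$ or more of the $\beta^tX_i$ with probability at most $(Cn\delta)^{k_1}$. For a large constant $k_1$, whp no interval of length $4\delta$ does so for any $\beta$ in the grid. This gives the second assertion.

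Now enlarge $I$ and $I'$ to length $2\delta$, and let $\Delta$ be the difference of their left endpoints. Join $i\ne i'$ when $|\beta^t(X_i-X_{i'})-\Delta|\le2\delta$. This graph has degrees at most $2k_1$. It has $u$ disjoint edges with probability at most $(Cn^2\delta)^u/u!$. Taking $u=\lceil n^{1/5}\rceil$, we see that whp all these graphs have $O(n^{1/5})$ edges.

Given the $(X_i,A_i)$, the indices $j$ then have the stated property independently, each with probability $O(\delta n^{1/5})$. The probability that $k_2$ of them have it is at most $(Cn^{-7/10})^{k_2}$. For large $k_2$, a union bound finishes the proof. $\square$

We record some consequences. Under A4,

$$\mathbb E\big[(1-W)G'\{y-g_\infty(X)\}\big]=f_0(y)-f_1(y).$$

Split an interval $[y,y']$ into pieces of the lengths used in Lemma 3. We find a fixed neighborhood $U$ of $q$ such that whp, for all $y\le y'$ in $U$,

$$\#\{\text{observed }Y_i\in[y,y']\}\le C\{n(y'-y)+\ell^3\},\qquad \#\{V_{ij}\in[y,y']\}\le C\{n^2(y'-y)+\ell^3\},\tag{6}$$

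$$\widehat F(y')-\widehat F(y)\ge (y'-y)/2-C\ell^3/n.\tag{7}$$

Moreover, uniformly on any neighborhood shrinking to $q$,

$$\widehat S(y')-\widehat S(y)=\{1-\kappa+o_p(1)\}(y'-y)+O_p(\ell^3/n^2).\tag{8}$$

For DP-G, (7) and (8) use instead that $\widehat S'$ converges to $f_0-f_1$, uniformly near $q$.

As in [10, Theorem 2], $\sup_y|\widehat F(y)-F_0(y)|\to0$ in probability. Indeed, $\widehat F$ is a linear combination of three monotone functions, each converging pointwise on $[-\infty,\infty]$ to a continuous limit, and A4 identifies the combined limit. So all roots converge to $q$. By (7), whp they lie within $C\ell^3/n$ of each other.

**Lemma 4.** *Assume A2 and A3, and let $h=o(n^{-1/2})$. Replace each $Y_i$ by $Y_i^*=Y_i+h(E_i-1)$, with the $E_i$ independent of the sample. Then the total variation distance between the laws of the two samples tends to zero. The weights are unchanged, and $\widehat\theta^*-\widehat\theta=O_p(h/\sqrt n)$.*

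**Proof.** By A2, the squared Hellinger distance between $f(\cdot\mid x)$ and its translate by $t$ is at most $Ct^2$. By convexity, the squared distance for one perturbed observation is at most $Ch^2$. For the whole sample it is at most $Cnh^2\to0$.

It follows that $\widehat\theta^*$ converges to $\theta_\infty$ and whp solves its estimating equation. By Taylor's formula,

$$\frac1n\sum_iA_i\Psi(X_i,Y_i^*,\widehat\theta)=\frac hn\sum_iA_i(E_i-1)\,\partial_y\Psi(X_i,Y_i,\widehat\theta)+O_p(h^2).$$

The $E_i-1$ are centered and independent of the sample, so the right side is $O_p(h/\sqrt n)$. The Jacobian of the perturbed equation, averaged along the segment from $\widehat\theta$ to $\widehat\theta^*$, converges to a nonsingular matrix. This gives the bound. The weights do not depend on the responses. $\square$

**Proof of Theorems 1, 2 and 3.** Perturb the sample as in Lemma 4 with $h=H/n$. Then perturb the result again, independently, with $h=H/n^2$. Superscripts $(0)$, $(1)$, $(2)$ refer to the three samples.

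Their laws differ by $o(1)$ in total variation. So we may find the limit law using any of them, and Lemma 3 and (6)–(8) hold for each. Whp all the exponential variables are below $2\ell$.

We apply Lemma 2 conditionally on the earlier samples. Its hypotheses will hold in probability, which suffices by passing to almost surely convergent subsequences.

*Step 1: the scale $1/n$.* Let $\widehat q=T_p(\widehat F^{(0)})$. Put $\overline S=\widehat S^{(0)}$ for DP-G, and for DP-S put

$$\overline S(y)=\int_0^\infty\widehat S^{(0)}\{y-H(u-1)/n\}\,e^{-u}du .$$

In both cases $\overline S$ is continuous, depends only on sample 0, and satisfies (8). It differs from $\widehat S^{(0)}$ at $\widehat q$ by $O_p(H\ell/n)$. We claim that

$$\sup_{|y-\widehat q|\le H^2/n}|\widehat S^{(1)}(y)-\overline S(y)|=o_p(1/n).\tag{9}$$

For DP-G this follows from Lemma 4, because $\widehat S$ is Lipschitz in the regression parameters.

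For DP-S, write $\widehat\beta$ for the slope of sample 0. Let $\widetilde S$ be (1) computed with this slope and the responses of sample 1. Its atoms are within $O_p(Hn^{-3/2})$ of those of $\widehat S^{(1)}$. By (6), $\widetilde S-\widehat S^{(1)}=O_p(Hn^{-3/2})$ uniformly near $q$. Moreover,

$$\widetilde S(y)=\frac1m\sum_jA_jQ(y-Y_j^{(1)}+\widehat\beta^tX_j),\qquad Q(t)=\frac1n\sum_i(1-\widehat W_i)\,\mathrm I\{\widehat\beta^tX_i\le t\}.$$

Part 1 of Lemma 3 gives $|Q(t+u)-Q(t)|\le C\ell(|u|+1/n)$. Hence, given sample 0, $\widetilde S(y)$ has mean $\overline S(y)$ and variance $O(\ell^2H^2/n^3)$. Chebyshev's inequality proves (9) on a grid of mesh $1/(n\ell)$, which has $O(H^2\ell)$ points. Relation (8) extends it between grid points.

Take the points $s_i=n(Y_i^{(0)}-\widehat q)$ and $a_i=\widehat W_i$, for respondents with $|s_i|\le2H^2$. Whp no other response is moved into or across $[-H^2,H^2]$. By (9),

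$$n\{\widehat F^{(1)}(\widehat q+t/n)-p\}=Z_n(t)+o_p(1),\qquad|t|\le H^2,$$

uniformly, where $Z_n$ is as in Lemma 2 and $z_n(t)$ equals $n\overline S(\widehat q+t/n)$ plus a constant.

Lemma 3 and (8) verify the hypotheses on the points and on $z_n$, with $v=1-\kappa$ and $\Lambda=\Lambda_q$. This measure is the law of $W_q$ restricted to $(0,\infty)$. It has no atoms by A1, and $\mu=1$. Also $Z_n(0)=O_p(H\ell)=o_p(H^2)$, by (6). So (P) holds, with $\zeta_n=0$. By (7) and uniform consistency, there are no roots outside the window.

If $\kappa=1$, the path (5) is constant between its positive jumps and stays away from zero. Both estimators then have exactly one root whp.

If $\kappa\ne1$, DP-G has derivative $1-\kappa+o_p(1)$ between responses, and is strictly monotone there. Its roots correspond one to one with those of (5). Lemma 1 now gives Theorem 1, and Theorem 3 for DP-G.

*Step 2: isolating the remaining roots.* Consider DP-S with $\kappa\ne1$. The second alternative of A4 must hold, so $\Lambda'_q$ is $\eta$ times the law of $1-W_q$.

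Let $L$ be the number of roots of (5) between jumps. Center intervals $I_1,\dots,I_L$ of length $c/n$ at the corresponding values of $y$. By (P), for suitable constants $c,c'$, the following hold with probability arbitrarily close to one.

- $L$ is bounded, and the intervals are disjoint and at distance at least $c/n$ from all observed responses.
- $\widehat F^{(1)}-p$ has opposite signs at the ends of each interval, and $n|\widehat F^{(1)}-p|\ge c'$ outside their middle halves.
- Every root outside the intervals is an observed response, at distance at least $c/n$ from all the others.

The second perturbation moves the responses and the $V_{ij}$ by $O_p(H\ell/n^2)$. By (6), it changes $\widehat S$ by $o_p(1/n)$ near $q$. Since $\widehat F_1$ is monotone, its new value at $y$ lies between its old values at $y\pm o(1/n)$. Hence the roots of $\widehat F^{(2)}$ outside the intervals are the same responses, slightly moved. It remains to count the roots inside the intervals.

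*Step 3: the scale $1/n^2$.* Condition on samples 0 and 1. Let $y_l$ be the first root of $\widehat F^{(1)}$ in $I_l$. In the $l$th window take the points

$$s=n^2(V_{ij}^{(1)}-y_l),\qquad a=1-\widehat W_i,\qquad |s|\le2H^2 .$$

For the moment, keep the slope of sample 1. The second perturbation then moves this point by $H(E_j-1)$.

Call a point *exceptional* if its index $j$ also belongs to another point in one of the $L$ windows. By part 3 of Lemma 3, the number of exceptional points is bounded. The other points are displaced independently of each other and of the exceptional points.

In each window, $nm$ times the difference between the perturbed estimator and $p$ equals $Z_n(t)+J_n(t)$ for $|t|\le H^2$. Here $J_n$ collects the exceptional points, so $|J_n|\le C_0$. The process $Z_n$ is as in Lemma 2, with $z_n$ constant, $v=0$, $\Lambda=\Lambda'_q$ and $Z_n(0)=O_p(H\ell)$. The measure $\Lambda'_q$ is nonlattice by A1, and its first moment is $\eta(1-\kappa)$. If this is negative, we change all signs.

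Each jump time of $J_n$ is independent of $\tau$ and has density at most $1/H$. So whp $J_n$ is constant on $[\tau,\tau+T]$. Now condition also on the displacements of the exceptional points. The $L$ windows become independent, and (P) applies in each with $\zeta_n=J_n(\tau)$. Their numbers of roots therefore converge jointly to independent copies of $M$, and their spreads converge in law in units of $n^{-2}$.

Next restore the slope of sample 2. By Lemma 4, this moves the points by $O_p(Hn^{-1/2})$ in the present units. There are $O(H^2)$ points, and the difference between two points with different indices $j$ has density at most $1/H$. So whp all such differences exceed $H^{-4}$ in absolute value. Only exceptional points with a common index can change order. They remain outside the stretch containing the roots, and their total contribution is still bounded by $C_0$. The numbers of roots are thus unchanged, and the spreads change by $o_p(1)$.

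Finally, $I_l$ contains no response and $\kappa\ne1$. By (8), any two roots in $I_l$ are within $O_p(\ell^3/n^2)$ of each other. So all of them have been counted.

*Step 4: conclusion.* If $\kappa>1$, Lemma 1 gives in the limit $K+1$ roots at responses and $L=K$ intervals, which contribute $M_1,\dots,M_K$ roots. The first and last roots are responses, so the limit of $nD_n$ is the same as for DP-G.

If $\kappa<1$, there is in the limit a single root at a response with probability $\kappa$, and otherwise a single interval. This gives the stated limits of $N_n$ and $n^2D_n$.

By (4), in both cases the limit of $N_n$ has mean $\kappa+\mathbb E|1-W_q|=1+2\mathbb E(W_q-1)_+$. $\square$

**Proof of Corollary 1.** With normalized weights, $f_1$ and $f_0$ are continuous probability densities, and $\widehat F_1$ is consistent exactly when they agree. If they agree, $\kappa=1$ at every level. Otherwise $f_1>f_0$ on an interval, and at the corresponding levels $\mathbb P(N_n>1)$ has a positive limit. Finally, substituting $p=F_0(q)$,

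$$\int_0^1\{1+2(\kappa-1)_+\}\,dp=1+2\int(f_1-f_0)_+=1+\int|f_1-f_0|.\qquad\square$$

**Proof of Theorem 4.** *Part 1.* Let $\mathcal A,\mathcal B,\mathcal C$ be the three sets. Let $R=10(1+u)$, where $u$ is the largest absolute value of their elements. Take $m=4N+1$ respondents as follows, pairing $\mathcal B$ with $\mathcal C$ arbitrarily in the second row.

| Number | Fitted value | Residual |
|---|---|---|
| $N$ | $a+\frac12$, $a\in\mathcal A$ | $R$ |
| $N$ | $c-R+\frac12$, $c\in\mathcal C$ | $b\in\mathcal B$ |
| $N$ | $c-R+\frac12$, $c\in\mathcal C$ | $-2R$ |
| $N$ | $0$ | $R$ |
| $1$ | $3R$ | $-2R$ |

Add one nonrespondent for each respondent. Its fitted value is smaller by $1/2$ in the first three rows, and the same in the last two.

With $\widehat W_i=2A_i$, the function $2m^2\widehat S$ vanishes except on intervals $[k,k+1/2)$, with $k$ an integer. There it counts the ways of writing $k$ as a residual plus a nonrespondent's fitted value from the first three rows. For $k\le-R/2$ this count is at most $2N+2\le4N$. For $|k|<R/2$ it equals

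$$\#\{(a,b)\in\mathcal A\times\mathcal B:a+b=k\}+4N\,\mathrm I\{k\in\mathcal C\},$$

and the first term is at most $N$.

For $y<R/2$ we have $\widehat F_1(y)\le 2N/m=1/2-1/(2m)$, with equality when $|y|<R/2$. Reaching $1/2$ in this range therefore requires a count of at least $m=4N+1$. Hence $T_{1/2}(\widehat F)<R/2$ if and only if $a+b=c$ has a solution.

*Part 2.* Suppose $\widehat F<p$ on $(-\infty,y]$. For $y<z<y'$,

$$\widehat F(z)\le F^+(z)-F^-(y)<p .$$

So the algorithm never skips the first root. Each round passes at least one atom, so it terminates with the correct value.

After sorting the residuals and the responses, the atoms form $n+1$ implicitly sorted lists, one for each $i$ and one for the responses. Binary search evaluates $F^\pm$ at any point in $O(n\ell)$ operations.

To find $y'$ we follow [9]. Take as pivot the median of the list medians, weighted by the numbers of remaining candidates. One evaluation discards a fixed fraction of the candidates, so the search costs $O(n\ell^2)$. The scan in the second step costs $O(n\ell^3)$ with a heap, using binary search to account for ties at the last point. It remains to show that whp there are $O(\ell)$ rounds.

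In each round $F^+(y')-F^+(y)\ge p-\widehat F(y)$. To the left of $U$ the right side is bounded below by a positive constant, while $F^+$ is bounded. So $O(1)$ rounds suffice to enter $U$.

Inside $U$, put $e=T_p(\widehat F)-y$. By (7) and (6),

$$e/2-C\ell^3/n\le p-\widehat F(y)\le F^+(y')-F^+(y)\le C(y'-y+\ell^3/n).$$

Thus $e$ shrinks by a fixed factor in each round until it is $O(\ell^3/n)$, which takes $O(\ell)$ rounds. By (6), only $O(n\ell^3)$ atoms then remain before the first root. They are scanned in $O(\ell)$ further rounds. $\square$

## References

1. Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.
2. Asmussen, S. and Albrecher, H. (2010). *Ruin Probabilities*, 2nd ed. World Scientific.
3. Bertoin, J., van Harn, K. and Steutel, F. W. (1999). Renewal theory and level passage by subordinators. *Statist. Probab. Lett.* 45.
4. Brown, T. (1978). A martingale approach to the Poisson convergence of simple point processes. *Ann. Probab.* 6.
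5. Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78.
6. Díaz, I. (2017). Efficient estimation of quantiles in missing data models. *J. Statist. Plann. Inference* 190.
7. Gajentaan, A. and Overmars, M. H. (1995). On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* 5.
8. Hsu, Y.-C., Huber, M. and Yen, Y.-M. (2023). Doubly robust estimation of direct and indirect quantile treatment effects with machine learning. arXiv:2307.01049.
9. Johnson, D. B. and Mizoguchi, T. (1978). Selecting the $K$th element in $X+Y$ and $X_1+X_2+\cdots+X_m$. *SIAM J. Comput.* 7.
10. Molina, J., Sued, M., Valdora, M. and Yohai, V. (2017). Robust doubly protected estimators for quantiles with missing data. arXiv:1707.01951.
11. Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* 13.
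12. Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.
13. Stone, C. (1968). On a theorem by Dobrushin. *Ann. Math. Statist.* 39.
14. Sued, M. and Yohai, V. J. (2013). Robust location estimation with missing data. *Canad. J. Statist.* 41.
15. Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.* 14.
16. Wu, H., Li, C. and Shepherd, B. E. (2026). Doubly robust estimators of quantile treatment effects with semiparametric cumulative probability models. arXiv:2607.27633.
17. Zhang, Z., Chen, Z., Troendle, J. F. and Zhang, J. (2012). Causal inference on quantiles with an obstetric application. *Biometrics* 68.
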